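\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{The best subset of columns of a reciprocal matrix in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Furtado and Johnson showed that the entry-wise geometric mean of any nonempty
set of columns of a reciprocal matrix is efficient, and they studied
numerically the best of these means. We determine how much this choice can
guarantee. Let $\gamma_{n}$ be the least exponent such that every $n$-by-$n$
reciprocal matrix with entries at most $M>1$ has a set of distinct columns
whose geometric mean has all its ratios at most $M^{\gamma_{n}}$. We show that
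1) $\gamma_{n}=1$ for $2\leq n\leq5$, while $\gamma_{n}\geq6/5$ for $n\geq6$,
and 2) as $n\rightarrow\infty$,
\[
\gamma_{n}=2-(2+o(1))\frac{\log\log\log n}{\log\log n}.
\]
Thus, the best of the $2^{n}-1$ means may come close to the trivial bound
$M^{2}$. In contrast, some weighted geometric mean of the columns always has
its ratios at most $M$. For fixed $n\geq3$ and $M\rightarrow\infty$, the
worst-case error of the best set of columns, in the $1$-norm or the Frobenius
norm, has order $M^{\gamma_{n}}$, whereas weighted means attain the optimal
order $M$.
\end{abstract}

\section{Introduction\label{s1}}

In the Analytic Hierarchy Process of Saaty \cite{saaty}, $n$ alternatives are
compared two at a time. The outcomes form a \emph{reciprocal matrix}, that is,
a positive matrix $A=[a_{ij}]$ with
\[
a_{ij}a_{ji}=1,\qquad1\leq i,j\leq n.
\]
The set of these matrices is denoted by $\mathcal{PC}_{n}$. Judgements are
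normally made on a bounded scale, and, for $M>1$, we write
$\mathcal{PC}_{n}(M)$ for the set of matrices in $\mathcal{PC}_{n}$ with all
entries in $[1/M,M]$. Saaty's scale has $M=9$.

From $A$ one seeks a positive vector $w$ whose ratios $w_{i}/w_{j}$
approximate the entries $a_{ij}$. The errors form the matrix
\[
D(A,w)=\left[  \frac{w_{i}}{w_{j}}-a_{ij}\right]  ,
\]
and $A$ is \emph{consistent} if $D(A,w)=0$ for some $w$. The vector $w$ is
\emph{efficient} for $A$ if the only positive vectors $v$ with
$|D(A,v)|\leq|D(A,w)|$, entry-wise, are the multiples of $w$.

Blanquero, Carrizosa and Conde \cite{blanq} proved the efficiency of the
geometric mean of all columns of $A$. Furtado and Johnson \cite{FJ} extended
this to the geometric mean $w_{S}$ of the columns indexed by any nonempty set
$S$. We call these $2^{n}-1$ vectors the \emph{subset means} of $A$. In the
experiments of \cite{FJ}, the subset mean that minimizes the $1$-norm or the
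Frobenius norm of $D(A,w)$ usually comes from a proper subset, and it may be
much better than the mean of all columns. The same authors later showed that
weighted geometric means of the columns are also efficient \cite{FJw}. By now,
all efficient vectors for a given matrix can be generated \cite{FJall}, and
the exact intervals in which their ratios vary are known (see
\cite[Section 2.3]{FJrank}). These results describe the available vectors. They
do not say how good the best subset mean must be, or whether anything
substantial is gained by allowing weights. We answer both questions in the
worst case.

The quantity that decides the matter is the \emph{range} of $w$,
\[
r(w)=\max_{i,j}\frac{w_{i}}{w_{j}}.
\]
If $A\in\mathcal{PC}_{n}(M)$ and $r(w)>M$, then $w$ asserts a preference
stronger than any that the scale can express, and some entry of $D(A,w)$ is at
least $r(w)-M$. Define $\gamma_{n}$ by
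\begin{equation}
M^{\gamma_{n}}=\max_{A\in\mathcal{PC}_{n}(M)}\ \min_{S\neq\emptyset}r(w_{S}).
\label{gamma}
\end{equation}
Since geometric means commute with entry-wise powers, $\gamma_{n}$ does not
depend on $M$. Trivially $\gamma_{n}\leq2$, and the mean of all columns has
worst-case range $M^{2-2/n}$. One might expect a search through all subsets to
bring the exponent close to $1$, as a suitable weighted mean always has range
at most $M$. Our main result (Theorem \ref{tmain}) is that, instead,
\[
\gamma_{n}=2-(2+o(1))\frac{\log\log\log n}{\log\log n}\qquad\text{as
}n\rightarrow\infty.
\]

The problem is related to earlier work on games and tournaments. The matrix
$[\log a_{ij}]$ defines a symmetric zero-sum game, whose optimal strategies
are known in social choice as maximal lotteries \cite{fish}. A subset mean
corresponds to a strategy that is uniform on its support. The complexity of
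deciding whether a bimatrix game has an exact equilibrium of this kind was
studied in \cite{boni}. Strategies that are uniform on a small \emph{multiset}
are nearly optimal \cite{alt, LY}, so our lower bound is due to the
requirement that the columns be distinct. With distinct columns, the classical
dominating sets of logarithmic size in a tournament (see \cite{erdos} and
\cite[Proposition 2.5]{KKO}) give only $\gamma_{n}\leq2-c/\log n$, for a
constant $c>0$. We know of no earlier lower bound on $\gamma_{n}$ greater than
$1$. Two standard tools enter our proofs: the random tournaments of Erd\H{o}s
\cite{erdos} and the method of multiplicative weights \cite{FS}.

Throughout, $n\geq2$, $N=\{1,\ldots,n\}$, logarithms without a base are
natural, and $J$ is a matrix of ones of the appropriate size. A
\emph{probability vector} is a nonnegative vector whose entries add to $1$. For
such a vector $\alpha$, the weighted geometric mean $w_{\alpha}$ of the columns
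of $A$ has $i$-th entry $\prod_{j}a_{ij}^{\alpha_{j}}$. It equals $w_{S}$ when
$\alpha$ is uniform on $S$.

Section \ref{s2} collects the known facts that we need. In Section \ref{s3} we
treat weighted means and put the definition of $\gamma_{n}$ in additive form.
In Section \ref{s4} we show that a subset mean of range at most $M$ is
guaranteed exactly when $n\leq5$, and we give a $6$-by-$6$ example on Saaty's
scale. In Section \ref{s5} we construct large matrices for which every subset
mean has range $M^{2-o(1)}$. In Section \ref{s6} we prove that this
construction is asymptotically optimal. The consequences for the two norms
used in \cite{FJ} are drawn in Section \ref{s7}, and Section \ref{s8} contains
some closing remarks.

\section{Technical Background\label{s2}}

All the means of columns considered here are efficient. We use this fact only
to interpret our results.

\begin{theorem}
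\label{teff}\textrm{\cite{FJ, FJw}} If $A\in\mathcal{PC}_{n}$ and $\alpha$ is a
probability vector, then $w_{\alpha}$ is efficient for $A$. In particular, so
is every subset mean.
\end{theorem}

The next statement is the minimax theorem for a symmetric game.

\begin{theorem}
\label{tminimax}\textrm{\cite{vN}} If $X$ is a real skew-symmetric matrix,
there is a probability vector $\alpha$ such that $X\alpha\leq0$, entry-wise.
\end{theorem}

A \emph{tournament} is a digraph without loops in which any two distinct
vertices are joined by exactly one edge. If $i\rightarrow j$ is an edge, we say
that $i$ \emph{beats} $j$. We need a variant of a result of Erd\H{o}s
\cite{erdos}, which is proved by his argument. For positive integers $h$ and
$s$, let
\[
v(h,s)=\lceil2y\log y\rceil,\qquad\text{in which }y=(s+1)2^{s+1}h.
\]

\begin{lemma}
\label{lrandom}If $v\geq v(h,s)$, there is a tournament on $v$ vertices,
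partitioned into $h$ nonempty classes, with the following property. For every
set $T$ of at most $s$ vertices, each class contains a vertex that beats all
of $T$ and a vertex that is beaten by all of $T$.
\end{lemma}

\begin{proof}
We have $y\geq8$ and $v/\log v\geq2y\log y/\log(2y\log y)>y$. Take classes of
size at least $\lfloor v/h\rfloor$, and direct the edges independently and
uniformly at random. It is enough to consider sets $T$ of size $s$. Each class
has at least $v/h-1-s\geq v/(2h)$ vertices outside $T$. These vertices beat all
of $T$ independently, each with probability $2^{-s}$, and the same holds for
being beaten by all of $T$. So the property fails with probability at most
\[
2hv^{s}\exp\left(  -\frac{v}{2^{s+1}h}\right)  \leq\left(  ve^{-v/y}\right)
^{s+1}<1.
\]
\end{proof}

\section{Additional facts on the range\label{s3}}

We first observe that, with weights, it is always possible to stay within the scale.

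\begin{theorem}
\label{tweighted}For every $A\in\mathcal{PC}_{n}(M)$ there is a probability
vector $\alpha$ such that $r(w_{\alpha})\leq M$.
\end{theorem}

\begin{proof}
The matrix $X=[\log_{M}a_{ij}]$ is skew-symmetric, with entries in $[-1,1]$. If
$\alpha$ is as in Theorem \ref{tminimax}, the entries of $X\alpha$ lie in
$[-1,0]$. Hence, those of $w_{\alpha}$ lie in $[1/M,1]$.
\end{proof}

\bigskip

The bound cannot be lowered. If $A$ is consistent and its largest entry is $M$,
then its columns are proportional and every $w_{\alpha}$ has range $M$. In
particular, $\gamma_{n}\geq1$.

Unweighted means do almost as well if columns may be repeated. Following
\cite{alt, LY}, draw $s$ columns of $X$ independently according to the vector
$\alpha$ above. By Hoeffding's inequality, their average differs from $X\alpha$
by more than $\varepsilon/2$ in some entry with probability at most
$2n\exp(-s\varepsilon^{2}/8)$. So, if $s>8\varepsilon^{-2}\log(2n)$, the
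geometric mean of some list of $s$ columns of $A$ has range at most
$M^{1+\varepsilon}$.

\bigskip

For distinct columns, a change of variables is convenient. Let
$\mathcal{T}_{n}$ be the set of nonnegative $n$-by-$n$ matrices $P=[p_{ij}]$
with $P+P^{T}=J$. The formula
\begin{equation}
a_{ij}=M^{1-2p_{ij}} \label{AP}
\end{equation}
gives a bijection between $\mathcal{T}_{n}$ and $\mathcal{PC}_{n}(M)$. For
$i\in N$ and $S\subseteq N$, let
\[
p(i,S)=\sum_{j\in S}p_{ij}\qquad\text{and}\qquad p(S,i)=\sum_{j\in S}
p_{ji}=|S|-p(i,S),
\]
and, if $S\neq\emptyset$, let
\[
f(S)=\min_{i\in N}\frac{p(i,S)}{|S|}\qquad\text{and}\qquad g(S)=\min_{i\in
N}\frac{p(S,i)}{|S|}.
\]

\begin{lemma}
\label{ladd}If $A$ and $P$ are related by (\ref{AP}), then
$r(w_{S})=M^{2-2f(S)-2g(S)}$. Consequently,
\[
2-\gamma_{n}=2\min_{P\in\mathcal{T}_{n}}\ \max_{S\neq\emptyset}\left(
f(S)+g(S)\right)  .
\]

\end{lemma}

\begin{proof}
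The $i$-th entry of $w_{S}$ is $M^{1-2p(i,S)/|S|}=M^{-1+2p(S,i)/|S|}$. So the
largest entry is $M^{1-2f(S)}$ and the smallest is $M^{-1+2g(S)}$.
\end{proof}

\bigskip

We identify a tournament on $N$ with the matrix $P\in\mathcal{T}_{n}$ in which
$p_{ij}=0$ whenever $i$ beats $j$. Then $a_{ij}=M$ when $i$ beats $j$. If
$i\notin S$, then $p(i,S)$ counts the members of $S$ that beat $i$, and
$p(S,i)$ counts those beaten by $i$. If $i\in S$, each count is increased by
$p_{ii}=\frac{1}{2}$.

\section{Matrices of small order\label{s4}}

\begin{theorem}
\label{tsmall}We have $\gamma_{n}=1$ for $2\leq n\leq5$, and $\gamma_{n}
\geq\frac{6}{5}$ for all $n\geq6$.
\end{theorem}

\begin{proof}
Let $X=[x_{ij}]=[\log_{M}a_{ij}]$. Denote by $d(S)$ the difference between the
largest and the smallest entries of the sum of the columns of $X$ indexed by
$S$. Then $r(w_{S})=M^{d(S)/|S|}$.

Suppose that $n\leq5$. We must find a nonempty $S$ with $d(S)\leq|S|$. Choose a
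tournament on $N$ in which $i\rightarrow j$ implies $x_{ij}\geq0$. If a vertex
$j$ beats all the others or none of them, the entries of column $j$ lie in
$[-1,0]$ or in $[0,1]$, and we take $S=\{j\}$. Assume that there is no such
vertex. Then the row sums of $X$ lie in $[2-n,n-2]$, and $S=N$ works for
$n\leq4$. It also works for $n=5$, unless some row sum is greater than $2$ and
another is less than $-2$. In that case, some vertex $u$ is beaten by just one
vertex $u^{\prime}$, and some vertex $v\neq u$ beats just one vertex
$v^{\prime}$.

Call a pair of vertices \emph{split} if each of the other vertices beats
exactly one of the two. The sum of the corresponding columns has entries in
$[-1,1]$, so it suffices to find a split pair. If $v\rightarrow u$, or if
$u^{\prime}=v^{\prime}$, then $\{u,v\}$ is split. Otherwise, $u,v,u^{\prime
},v^{\prime}$ are distinct. Let $y$ be the fifth vertex. Then $u$ beats
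$v,v^{\prime},y$, and $v$ is beaten by $u,u^{\prime},y$. If $y$ beats exactly
one of $u^{\prime},v^{\prime}$, then $\{u^{\prime},v^{\prime}\}$ is split. If
$y$ beats both, then $v^{\prime}\rightarrow u^{\prime}$, as $v^{\prime}$ must
beat some vertex, and $\{u,v^{\prime}\}$ is split. If $y$ beats neither, then
$v^{\prime}\rightarrow u^{\prime}$, as some vertex must beat $u^{\prime}$, and
$\{u^{\prime},v\}$ is split.

Now suppose that $n\geq6$. For $0<t<1$, let
\begin{equation}
C=\left[
\begin{array}
[c]{rrr}
0 & 1 & -t\\
-1 & 0 & 1\\
t & -1 & 0
\end{array}
\right]  \qquad\text{and}\qquad X=\left[
\begin{array}
[c]{rrr}
C & J & J\\
-J & 0 & J\\
-J & -J & C
\end{array}
\right]  , \label{block}
\end{equation}
in which the middle block has order $n-6$. The sums of two or three columns of
$C$ are the transposes of
\[
(1,-1,t-1),\quad(-t,0,t),\quad(1-t,1,-1),\quad(1-t,0,t-1).
\]
Let $c=\min\{t/2,(1-t)/3\}$. For $0\leq s\leq3$, each sum of $s$ distinct
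columns of $C$ has an entry at least $cs$ and an entry at most $-cs$. Thus, if
$S$ has $s_{1},s_{2},s_{3}$ elements in the three blocks, then
\begin{equation}
d(S)\geq(cs_{1}+s_{2}+s_{3})+(s_{1}+s_{2}+cs_{3})\geq(1+c)|S|. \label{excess}
\end{equation}
For $t=\frac{2}{5}$ we get $c=\frac{1}{5}$.
\end{proof}

\begin{example}
\label{ex6}With $n=6$, $t=\frac{1}{2}$ and $M=9$, the matrix $X$ in
(\ref{block}) corresponds to
\[
A=\left[
\begin{array}
[c]{cccccc}
1 & 9 & 1/3 & 9 & 9 & 9\\
1/9 & 1 & 9 & 9 & 9 & 9\\
3 & 1/9 & 1 & 9 & 9 & 9\\
1/9 & 1/9 & 1/9 & 1 & 9 & 1/3\\
1/9 & 1/9 & 1/9 & 1/9 & 1 & 9\\
1/9 & 1/9 & 1/9 & 3 & 1/9 & 1
\end{array}
\right]  ,
\]
whose entries belong to Saaty's scale. By (\ref{excess}), each of the $63$
subset means has range at least $9^{7/6}>12.9$. The weights $\frac{2}{5}
,\frac{1}{5},\frac{2}{5}$ on the first three columns give a multiple of
$[\,9\ \ 9\ \ 9\ \ 1\ \ 1\ \ 1\,]^{T}$, which has range $9$.
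\end{example}

\section{Matrices with no good subset of columns\label{s5}}

By Lemma \ref{ladd}, we want a tournament in which, for every nonempty set $S$,
some vertex beats nearly all of $S$ and some vertex is beaten by nearly all of
$S$. A random tournament does this for small sets, and a transitive tournament
does it for large sets. The difficulty is to handle all sizes at once. We use a
measure for which every set becomes small after a few of its elements are removed.

\begin{lemma}
\label{llight}Let $k,q\geq2$ be integers and $m=(3q)^{k}$. There is a
probability measure $\pi$ on $\{1,\ldots,m\}$ such that every subset $U$
contains a set $T$ with $|U\setminus T|\leq|U|/q$ and $\pi(T)\leq1/k$.
\end{lemma}

\begin{proof}
Let $\pi(\{j\})=1/(jH)$, in which $H=\sum_{j=1}^{m}1/j\geq\log m\geq k(1+\log
q)$. We may assume that $u=|U|\geq1$. Obtain $T$ by removing the $\lfloor
u/q\rfloor$ smallest elements of $U$. With $a=\lfloor u/q\rfloor+1>u/q$, we
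have
\[
\pi(T)\leq\frac{1}{H}\sum_{j=a}^{u}\frac{1}{j}\leq\frac{1+\log(u/a)}{H}
\leq\frac{1}{k}.
\]
\end{proof}

\bigskip

In the next proof, $f$ and $g$ are controlled by different devices. Our bound
on $f(S)$ is about $1/k$ only when $|S|$ is below a certain threshold, and our
bound on $g(S)$ is about $1/k$ only when $|S|$ is above it. This is what
produces the sharp constant in Theorem \ref{tmain}.

\begin{theorem}
\label{tconstr}There are integers $n_{k}$, $k\geq3$, with
\[
\log\log n_{k}=(1+o(1))k\log k\qquad\text{as }k\rightarrow\infty,
\]
such that, for every $n\geq n_{k}$, some tournament on $n$ vertices satisfies
\[
f(S)+g(S)\leq\frac{1}{k}+\frac{2}{k\log k}\qquad\text{for all }S\neq\emptyset.
\]

\end{theorem}

\begin{proof}
Let $q=\lceil k\log k\rceil$, $m=(3q)^{k}$ and $Q=\{1,\ldots,kq\}$. The vertex
set consists of a vertex $z$ and three further disjoint sets $V_{1}
,V_{2},V_{3}$.

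\begin{itemize}
\item The set $V_{1}$ has $v(h_{1},k)$ vertices, in which $h_{1}=\binom{kq}
{k}$. It carries a tournament given by Lemma \ref{lrandom} for sets of size at
most $k$. There is one class $W_{I}$ for each $k$-element subset $I$ of $Q$.

\item The set $V_{2}$ has $m$ vertices. It carries any tournament and the
measure $\pi$ of Lemma \ref{llight}. Call $T\subseteq V_{2}$ \emph{light} if
$\pi(T)\leq1/k$. The empty set is light.

\item The set $V_{3}$ consists of the remaining vertices. It carries a
tournament given by Lemma \ref{lrandom} for sets of size at most
\[
s=q(1+|V_{1}|+|V_{2}|).
\]
There is one class $Y_{x}$ for each $x\in Q$, and one class $Z_{T}$ for each
light set $T$. Let $h_{3}$ be the total number of these classes.
\end{itemize}

This is possible whenever $n\geq n_{k}:=1+|V_{1}|+|V_{2}|+v(h_{3},s)$. Since
$h_{1}\leq(eq)^{k}\leq m$, we have $\log s=k\log q+O(k)$. Since $h_{3}\leq
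kq+2^{m}\leq2^{s}$, we have $2^{s}\leq n_{k}\leq2^{O(s)}$. Therefore,
\[
\log\log n_{k}=\log s+O(1)=(1+o(1))k\log k.
\]

The other edges are directed as follows.

\begin{enumerate}
\item The vertex $z$ beats all of $V_{2}\cup V_{3}$.

\item Each vertex in $V_{1}$ beats $z$, all of $V_{2}$, and all of every class
$Z_{T}$.

\item A vertex in $W_{I}$ beats a vertex in $Y_{x}$ if and only if $x\in I$.

\item Each vertex in a class $Y_{x}$ beats all of $V_{2}$.

\item A vertex $c\in V_{2}$ beats a vertex in $Z_{T}$ if and only if $c\in T$.
\end{enumerate}

Let $S$ be a nonempty set of vertices. We show that $f(S)+g(S)\leq1/k+2/q$.

Suppose first that $|S|\leq s$. By Lemma \ref{llight}, there is a light set
$T\subseteq S\cap V_{2}$ that omits at most $|S|/q$ elements of $S\cap V_{2}$.
Choose a vertex in $Z_{T}$ that is beaten by all of $S\cap V_{3}$. It lies
outside $S$, and it is also beaten by $z$ and by all of $V_{1}\cup T$. Hence,
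$g(S)\leq1/q$.

To bound $f(S)$ we distinguish two cases. If $|S|\leq k$, choose a $k$-element
set $I\subseteq Q$ containing every $x$ for which $S$ meets $Y_{x}$. Some
vertex in $W_{I}$ beats all of $S\cap V_{1}$. By rules 2 and 3 it beats all of
$S$, so $f(S)=0$. If $k<|S|\leq s$, note that each $I$ contains a fraction
$1/q$ of $Q$. By averaging, there is an $x\in Q$ such that at most $|S|/q$
elements of $S$ lie in classes $W_{I}$ with $x\in I$. Choose a vertex in
$Y_{x}$ that beats all of $S\cap V_{3}$. It lies outside $S$, and, within $S$,
it can be beaten only by those elements and by $z$. So $f(S)\leq1/|S|+1/q$. In
both cases, $f(S)\leq1/k+1/q$, as needed.

Suppose now that $|S|>s$. Then $|S\setminus V_{3}|\leq s/q<|S|/q$. Since $z$
beats all of $V_{3}$, we have $f(S)\leq1/q$. By rules 4 and 5, the vertices in
$V_{2}$ that beat a given $j\in V_{3}$ form a light set. Thus,
\[
\sum_{c\in V_{2}}\pi(\{c\})\,p(S\cap V_{3},c)\leq\frac{|S|}{k}.
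\]
So some $c\in V_{2}$ satisfies $p(S,c)\leq|S|/k+|S\setminus V_{3}|$, and
$g(S)\leq1/k+1/q$.
\end{proof}

\section{Optimality of the construction\label{s6}}

We now show that the doubly exponential size in Theorem \ref{tconstr} is
necessary. This is so even if only $f$ is required to be small, and even if $P$
is not a tournament.

Let $P\in\mathcal{T}_{n}$ and $0<\eta<\frac{1}{2}$. We say that $B\subseteq N$
is an $\eta$\emph{-core} if there is a probability vector $\mu$ such that
\begin{equation}
\sum_{i\in N}\mu_{i}p_{ij}\leq\eta\qquad\text{for all }j\in N\setminus B.
\label{core}
\end{equation}
The set $N$ is always an $\eta$-core. The second part of the next lemma is a
multiplicative weights argument. The minimality of the core ensures that no
column has to be used twice.

\begin{lemma}
\label{lcore}Let $B$ be an $\eta$-core of minimum size $b$, let $\mu$ satisfy
(\ref{core}), and let $0<\tau<1$.

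\begin{enumerate}
\item We have $\sum_{i\in B}\mu_{i}\geq1-2\eta$. In particular, $b\geq1$.

\item For every nonempty $R\subseteq N$ and every integer $s$ with $1\leq s\leq
b$, there is a set $S\subseteq N$ of size $s$ such that
\[
p(i,S)\geq(1-\tau)\eta s-\frac{\log|R|}{\tau}\qquad\text{for all }i\in R.
\]

\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=\sum_{i\notin B}\mu_{i}$. From $p_{ij}+p_{ji}=1$ and (\ref{core}),
\[
\frac{\sigma^{2}}{2}=\sum_{i,j\notin B}\mu_{i}\mu_{j}p_{ij}\leq\eta\sigma.
\]
This gives the first claim.

For the second, let $\Phi(S)=\sum_{i\in R}(1-\tau)^{p(i,S)}$, so that
$\Phi(\emptyset)=|R|$. Suppose that $|S|<b$. Define a probability vector $\nu$
by $\nu_{i}=(1-\tau)^{p(i,S)}/\Phi(S)$ for $i\in R$, and $\nu_{i}=0$ otherwise.
As $S$ is not an $\eta$-core, there is a $j\notin S$ with $\sum_{i}\nu
_{i}p_{ij}>\eta$. Since $(1-\tau)^{x}\leq1-\tau x$ for $0\leq x\leq1$,
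\[
\Phi(S\cup\{j\})\leq(1-\tau\eta)\Phi(S)\leq e^{-\tau\eta}\Phi(S).
\]
Starting with the empty set, after $s$ such steps we have a set $S$ of size $s$
with $(1-\tau)^{p(i,S)}\leq|R|e^{-\tau\eta s}$ for all $i\in R$. Now take
logarithms and use $\tau\leq-\log(1-\tau)\leq\tau/(1-\tau)$.
\end{proof}

\begin{theorem}
\label{tbound}Let $0<\tau\leq\frac{1}{7}$, and let $k$ be an integer that is
sufficiently large in terms of $\tau$. If $P\in\mathcal{T}_{n}$ satisfies
\begin{equation}
f(S)\leq\frac{1}{k}\qquad\text{for all }S\neq\emptyset, \label{hyp}
\end{equation}
then $\log\log n\geq(1-6\tau)k\log k$.
\end{theorem}

\begin{proof}
All implied constants depend only on $\tau$. Let
\[
\eta=\frac{1+4\tau}{k}\qquad\text{and}\qquad K=\lfloor\tau k\rfloor,
\]
and note that
\begin{equation}
(1-\tau)^{2}(1+4\tau)=1+2\tau-7\tau^{2}+4\tau^{3}\geq1+\tau. \label{tau}
\end{equation}
Let $B$, $b$ and $\mu$ be as in Lemma \ref{lcore}. Apply that lemma with $R=N$
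and $s=b$, and then apply (\ref{hyp}) to the resulting set. By (\ref{tau}), we
get $b/k\geq(1+\tau)b/k-\tau^{-1}\log n$, that is,
\[
\log n\geq\frac{\tau^{2}b}{k}.
\]
For large $k$, it is therefore enough to prove that $\log b\geq(1-5\tau)k\log
k$. Suppose, to the contrary, that
\begin{equation}
\log b<(1-5\tau)k\log k. \label{contra}
\end{equation}

Number the indices so that $B=\{1,\ldots,b\}$ and $\mu_{1}\geq\cdots\geq\mu
_{b}$. For a positive integer $t$, let
\[
B_{t}=\{1,\ldots,\min\{t,b\}\}\qquad\text{and}\qquad F(t)=\sum_{i\in B_{t}}
\mu_{i}.
\]
By Lemma \ref{lcore}, $F(b)\geq1-2\eta$. We show that $F$ starts too low, and
grows too slowly, to reach this value.

\medskip

\emph{Step 1. We have }$F(K)\leq\eta/\tau$.

Suppose not. Then, by (\ref{core}), for each $j\notin B$ there is an $i\in
B_{K}$ with $p_{ij}<\tau$. Hence, $p(j,B_{K})>1-\tau$ for all $j\notin B$.

To deal with the indices in $B$, let $R_{0}=B$. As long as $R_{l}\neq\emptyset
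$, use (\ref{hyp}) to choose $u_{l}\in N$ with $p(u_{l},R_{l})\leq|R_{l}|/k$,
and let
\[
R_{l+1}=\{j\in R_{l}:p_{u_{l}j}\geq\tau\}.
\]
Then $|R_{l+1}|\leq|R_{l}|/(\tau k)$. So the process stops, and, by
(\ref{contra}), the set $U$ of chosen indices satisfies
\[
|U|\leq1+\frac{\log b}{\log(\tau k)}\leq(1-4\tau)k
\]
for large $k$. Each $j\in B$ lies in some $R_{l}\setminus R_{l+1}$, and then
$p_{ju_{l}}>1-\tau$. Thus, $S=B_{K}\cup U$ has at most $(1-3\tau)k$ elements,
and $p(j,S)>1-\tau>|S|/k$ for all $j\in N$. This contradicts (\ref{hyp}).

\medskip

\emph{Step 2. The integers}
\[
t_{0}=\lfloor\tau^{-2}\log b\rfloor+1\qquad\text{\emph{and}}\qquad
t_{1}=\lfloor b/k\rfloor
\]
\emph{satisfy }$t_{0}\leq t_{1}$\emph{ and }$F(t_{0})=O((\log k)/k)$.

Since $\mu_{1}\geq\cdots\geq\mu_{b}$, Step 1 gives
\begin{equation}
F(t)\leq\left(  1+\frac{t}{K}\right)  \frac{\eta}{\tau}\qquad\text{for all
}t\geq1. \label{linear}
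\end{equation}
Taking $t=b$, we get $b\geq\tau^{2}k^{2}/2$ for large $k$. Hence, $b$ is large
and $b/k\geq\tau\sqrt{b/2}$, which implies $t_{0}\leq t_{1}$. By
(\ref{contra}), $t_{0}=O(k\log k)$, and the bound on $F(t_{0})$ follows from
(\ref{linear}).

\medskip

\emph{Step 3. For every integer }$t$\emph{ with }$t_{0}\leq t\leq t_{1}
$\emph{, we have }$F(Kt)-F(t)\leq\eta$.

Note that $Kt\leq kt\leq b$. Suppose that $F(Kt)-F(t)>\eta$, and let $j\notin
B$. We claim that $p(j,B_{Kt})>t$. Otherwise, the numbers $p_{ji}$, $i\in
B_{Kt}$, lie in $[0,1]$ and add to at most $t$. By the ordering of the $\mu
_{i}$, this gives $\sum_{i\in B_{Kt}}\mu_{i}p_{ji}\leq F(t)$. Then
\[
\sum_{i\in N}\mu_{i}p_{ij}\geq\sum_{i\in B_{Kt}}\mu_{i}(1-p_{ji})\geq
F(Kt)-F(t)>\eta,
\]
contrary to (\ref{core}). This proves the claim.

Now apply Lemma \ref{lcore} with $R=B$ and $s=(k-K)t$, which satisfies
$(1-\tau)kt\leq s\leq b$. We get a set $S^{\prime}$ of size $s$ such that, for
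all $j\in B$,
\[
p(j,S^{\prime})\geq(1-\tau)^{2}(1+4\tau)t-\frac{\log b}{\tau}\geq
(1+\tau)t-\frac{\log b}{\tau}>t.
\]
Here we used (\ref{tau}) and $t\geq t_{0}$. Thus, $S=S^{\prime}\cup B_{Kt}$ has
at most $kt$ elements, and $p(j,S)>t\geq|S|/k$ for all $j\in N$. Again this
contradicts (\ref{hyp}).

\medskip

\emph{Step 4. The bound }$F(b)\geq1-2\eta$\emph{ fails.}

Let $l$ be the least positive integer with $K^{l}t_{0}>t_{1}$. Then
$l\leq1+\log b/\log K$. Applying Step 3 to $t_{0},Kt_{0},\ldots,K^{l-1}t_{0}$,
and using Step 2, we get
\[
F(t_{1})\leq F(t_{0})+l\eta\leq\eta\,\frac{\log b}{\log K}+O\left(  \frac{\log
k}{k}\right)  .
\]
The average of $\mu_{i}$ over $t_{1}<i\leq b$ is at most its average over
$t_{1}<i\leq Kt_{1}$. Since $b\leq2kt_{1}$, Step 3 with $t=t_{1}$ gives
\[
F(b)-F(t_{1})\leq\frac{b-t_{1}}{(K-1)t_{1}}\,\eta\leq\frac{2k\eta}
{K-1}=O\left(  \frac{1}{k}\right)  .
\]
Adding the two estimates and using (\ref{contra}), we obtain
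\[
1-2\eta\leq F(b)\leq(1+4\tau)(1-5\tau)\frac{\log k}{\log K}+O\left(
\frac{\log k}{k}\right)  .
\]
As $k\rightarrow\infty$, the left side tends to $1$ and the right side tends to
$1-\tau-20\tau^{2}$. So (\ref{contra}) is impossible for large $k$.
\end{proof}

\bigskip

We can now prove the main result.

\begin{theorem}
\label{tmain}As $n\rightarrow\infty$,
\[
\gamma_{n}=2-(2+o(1))\frac{\log\log\log n}{\log\log n}.
\]
The same formula holds if the maximum in (\ref{gamma}) is taken only over the
matrices whose off-diagonal entries are $M$ and $1/M$.
\end{theorem}

\begin{proof}
Let $L=\log\log n$ and fix $0<\varepsilon<1$.

First take $k=\lfloor(1-\varepsilon)L/\log L\rfloor$. Then $k\log
k=(1-\varepsilon+o(1))L$, so $n\geq n_{k}$ for large $n$. By Theorem
\ref{tconstr} and Lemma \ref{ladd},
\[
2-\gamma_{n}\leq\frac{2+o(1)}{k}=\frac{2+o(1)}{1-\varepsilon}\cdot\frac{\log
L}{L}.
\]
The matrix that gives this bound comes from a tournament, so its off-diagonal
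entries are $M$ and $1/M$.

Next take $k=\lceil(1+\varepsilon)L/\log L\rceil$, and fix $0<\tau\leq\frac
{1}{7}$ with $(1-6\tau)(1+\varepsilon)>1$. For large $n$ we have
$(1-6\tau)k\log k>L$. By Theorem \ref{tbound}, every $P\in\mathcal{T}_{n}$ has
a nonempty set $S$ with $f(S)>1/k$. Since $g(S)\geq0$, Lemma \ref{ladd} gives
\[
2-\gamma_{n}\geq\frac{2}{k}=\frac{2+o(1)}{1+\varepsilon}\cdot\frac{\log L}{L}.
\]
As $\varepsilon$ is arbitrary, both claims follow.
\end{proof}

\bigskip

The same proof shows that the minimum of $\max_{S}f(S)$, either over
$\mathcal{T}_{n}$ or over the tournaments on $n$ vertices, is asymptotic to
$\log\log\log n/\log\log n$. This has a direct meaning in the game in which two
players each name a vertex of a tournament, the edge between the two vertices
decides the winner, and ties are settled by a fair coin. An optimal mixed
strategy wins with probability at least $\frac{1}{2}$. In the worst tournament,
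a player who must draw uniformly from a set of vertices can guarantee a winning
probability of $(1+o(1))\log\log\log n/\log\log n$, and no more.

\section{Approximation errors\label{s7}}

The experiments in \cite{FJ} measure a vector $w$ by $\Vert D(A,w)\Vert_{1}$,
the sum of the absolute values of the errors, and by the Frobenius norm $\Vert
D(A,w)\Vert_{2}$. For both measures, $\gamma_{n}$ is the worst-case growth
exponent of the best subset mean.

\begin{theorem}
\label{tnorm}Let $n\geq3$ and $M>1$, and let $\Vert\cdot\Vert$ be either of
these norms. With the suprema taken over $A\in\mathcal{PC}_{n}(M)$,
\[
\max\{M^{\gamma_{n}}-M,\,M-1\}\leq\sup_{A}\min_{S\neq\emptyset}\Vert
D(A,w_{S})\Vert\leq n^{2}M^{\gamma_{n}}
\]
and
\[
M-1\leq\sup_{A}\inf_{w>0}\Vert D(A,w)\Vert\leq\sup_{A}\min_{\alpha}\Vert
D(A,w_{\alpha})\Vert\leq n^{2}M.
\]

\end{theorem}

\begin{proof}
Each entry of $D(A,w)$ is the difference of two positive numbers, the first at
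most $r(w)$ and the second at most $M$. In some entry the first equals $r(w)$.
Hence,
\[
r(w)-M\leq\Vert D(A,w)\Vert_{2}\leq\Vert D(A,w)\Vert_{1}\leq n^{2}
\max\{r(w),M\}.
\]
Together with (\ref{gamma}), the inequality $\gamma_{n}\geq1$ and Theorem
\ref{tweighted}, this gives everything except the lower bounds $M-1$. For
those, take a matrix with $a_{12}=a_{23}=a_{31}=M$. For any positive $w$, one
of the ratios $w_{1}/w_{2}$, $w_{2}/w_{3}$, $w_{3}/w_{1}$ is at most $1$, so
some error has absolute value at least $M-1$.
\end{proof}

\bigskip

In particular, for every $\varepsilon>0$, all sufficiently large $n$, and all
$M$ sufficiently large in terms of $n$ and $\varepsilon$, there is a matrix in
$\mathcal{PC}_{n}(M)$ for which every subset mean has error at least
$M^{2-\varepsilon}$. For the same matrix, an efficient weighted mean has error
at most $n^{2}M$. So does the vector of ones, which ignores the data. An
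unbounded gap already occurs for six alternatives.

\begin{example}
Let $A=[M^{x_{ij}}]$, with $X$ as in (\ref{block}), $n=6$ and $t=\frac{2}{5}$.
By (\ref{excess}), every subset mean has error at least $M^{6/5}-M$ in both
norms. The weights $\frac{5}{12},\frac{2}{12},\frac{5}{12}$ on the first three
columns give a multiple $w$ of $[\,M\ \ M\ \ M\ \ 1\ \ 1\ \ 1\,]^{T}$. The
matrix $D(A,w)$ vanishes outside its two diagonal blocks, and
\[
\Vert D(A,w)\Vert_{2}\leq\Vert D(A,w)\Vert_{1}=4(M-M^{-1})+2(M^{2/5}
-M^{-2/5})<6M.
\]

\end{example}

\section{Conclusions\label{s8}}

The subset means of a reciprocal matrix are all efficient, and choosing among
them does improve on the mean of all columns. For at most five alternatives,
some subset mean always respects the scale of the judgements. For many
alternatives, the choice lowers the worst-case exponent of the range from
$2-2/n$ to $2-(2+o(1))\log\log\log n/\log\log n$, and no rule for selecting the
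subset can guarantee more. Weights lower the exponent to $1$ for every $n$, and
suitable weights are found by solving a matrix game.

These are worst-case statements. The matrices of Section \ref{s5} are very
large and far from consistent, and $\gamma_{n}$ approaches $2$ very slowly. The
results on the range hold for every $M>1$, while those on the norms are
informative when $M$ is large relative to $n$. We have not determined
$\gamma_{n}$ exactly for any $n\geq6$. It would also be of interest to know how
the exponent changes when the inconsistency of the matrix is bounded.

\end{document}
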